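\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ran}{\mathsf{Ran}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ex}{\mathcal{E}_x}
\newcommand{\EF}{\mathcal{E}_F}
\newcommand{\Hb}{\bar H}

\title{Horizon-independent error bounds for reduced models of damped nonlinear port-Hamiltonian systems with finite-energy inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{a priori} bound of Chaturantabut, Beattie, and Gugercin controls the state and output errors of a reduced nonlinear port-Hamiltonian model by the best-approximation errors of the state and of the Hamiltonian gradient. Its constants can grow exponentially with the time horizon. We remove the horizon from this bound for finite-energy inputs that act in the range of the dissipation matrix. The main result assumes that the Hamiltonian is strongly convex with Lipschitz Hessian on one convex sublevel set, and that the dissipation matrix is positive definite. Uniformly damped mechanical systems are also covered, under a condition on the bases. Neither contractivity nor smallness of the data is required. The stability constant is explicit, with an exponent proportional to the energy divided by the square of a damping ratio. For light damping and large energy, this exponent is optimal up to an absolute factor. For coercive, possibly nonconvex Hamiltonians minimized at the origin, a horizon-independent bound exists at every energy level if and only if the origin attracts all unforced reduced trajectories and has a Hurwitz reduced linearization. We apply the main result to a nonlinear ladder network and a Toda lattice.
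\end{abstract}

\begin{keywords}
nonlinear model reduction, port-Hamiltonian, a priori error bounds, polar decomposition, quadratic variation
\end{keywords}

\begin{AMS}
37M05, 65L70, 65P10, 93A15
\end{AMS}

\section{Introduction and Background}

A reduced model that inherits the port-Hamiltonian structure of a large system also inherits an energy balance, and this balance limits its energy over time intervals of any length. Accuracy is a separate matter. Two trajectories of a damped system can separate exponentially while both have bounded energy, and error bounds based on Gronwall's inequality allow for such separation at every instant. We show that, for convex Hamiltonians and sufficient damping structure, the total amount of separation is limited by the available energy. The error bound then need not involve the length of the simulation.

\subsection{Port-Hamiltonian systems}
We consider nonlinear port-Hamiltonian (\textsc{nlph}) systems
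\begin{equation}\label{fom}
\dot x=AF(x)+Bu,\qquad y=B^TF(x),\qquad A=J-R,\quad F=\nabla H,
\end{equation}
with state in $\R^n$, constant matrices $J=-J^T$, $R=R^T\ge0$, and $B$, and a twice continuously differentiable Hamiltonian $H\ge 0$. Inputs are locally square integrable. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_T$ for the norm of $L^2(0,T)$.

\subsection{Petrov-Galerkin reduced models and their error}
Let $0<r<n$, and let $V,W\in\R^{n\times r}$ satisfy $V^TV=V^TW=I$. The reduced model of Chaturantabut, Beattie, and Gugercin \cite{CBG} is
\begin{equation}\label{rom}
\dot x_r=A_r\nabla H_r(x_r)+B_ru,\qquad y_r=B_r^T\nabla H_r(x_r),
\end{equation}
where $H_r(x_r)=H(Vx_r)$, $A_r=W^TAW$, and $B_r=W^TB$. It is port-Hamiltonian, with dissipation matrix $R_r=W^TRW$. Put $P=VW^T$, $\theta_0=W^Tx(0)-x_r(0)$, and
\[
\Ex=\int_0^T\mathrm{dist}\big(x(t),\Ran(V)\big)^2dt,\qquad
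\EF=\int_0^T\mathrm{dist}\big(F(x(t)),\Ran(W)\big)^2dt .
\]
For globally Lipschitz $F$, Theorem 2.2 of \cite{CBG} gives
\begin{equation}\label{old}
\|x-Vx_r\|_T^2\le C_x\Ex+C_F\EF+C_0|\theta_0|^2
\end{equation}
and a similar bound for $\|y-y_r\|_T^2$. The constants $C_x$ and $C_F$ contain the factor
\[
\|PA\|^2\int_0^T\!\!\int_0^te^{2\alpha\tau}\,d\tau\,dt,
\]
where $\alpha$ is the logarithmic Lipschitz constant of $PAP^TF$. A weight $Q>0$ is allowed in \cite{CBG}. It is included here through the substitution $x\mapsto Q^{1/2}x$, after which forces are measured in the $Q^{-1}$-norm. That norm is at most $\|Q^{-1}\|$ times the $Q$-norm used in \cite{CBG}.

Estimates of this type on a fixed finite interval have since been obtained for hyper-reduced Hamiltonian models \cite{PV}, variationally consistent Hamiltonian models \cite{GT}, energy-based systems of index one \cite{AKS}, and metriplectic systems \cite{BP}. The horizon-independent bounds that we know for nonlinear reduced models rest on incremental stability, in the form of a negative logarithmic Lipschitz constant \cite{CS} or of incremental Gramians \cite{BWSN}. Contraction conditions for port-Hamiltonian systems are studied in \cite{YY,BOP,abs}. Convexity and damping do not imply contractivity, as \S\ref{sec:sharp} illustrates. Another classical approach treats sufficiently accurate approximations of one exponentially stable solution \cite{HR}.

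In \S\ref{sec:convex} we bound the errors of (\ref{rom}) by the same three quantities as in (\ref{old}), with the stability constant
\begin{equation}\label{K}
K=\frac{2}{\mu\sigma}\exp\left(\frac{71\,\Lambda^2\Hb}{\mu^3\sigma^2}\right).
\end{equation}
We assume $\Ran(B)\subset\Ran(R)$, convexity on a sublevel set, and one of three damping conditions, the simplest being $R>0$. The number $\Hb$ bounds the initial energy plus the energy of the input. On the set $\{H\le\Hb\}$, $\mu$ is a lower bound and $\Lambda$ a Lipschitz constant for $\nabla^2H$. The number $\sigma$ is a damping ratio. The horizon and the dimensions $n$ and $r$ do not appear in (\ref{K}). When $R>0$, neither do the norm or the condition number of $A$.

Section \ref{sec:sharp} shows that the exponent in (\ref{K}) has the optimal order for light damping and large energy. In \S\ref{sec:general} we replace convexity by coercivity and determine exactly when horizon-independent constants exist.

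\section{Error Bounds for Convex Hamiltonians}\label{sec:convex}

The error solves a linear equation whose coefficient is an averaged Hessian. We construct a Lyapunov function that remains valid until this coefficient has moved by a fixed amount. We then use the energy balance to count how often such a move can occur.

\subsection{Energy, convexity, and damping}
Assume that $\Ran(B)\subset\Ran(R)$, and write $Bu=R^{1/2}w$ with $w=(R^{1/2})^\dagger Bu$. We call $\Hb$ an \emph{energy budget} on $[0,T]$ if
\begin{equation}\label{budget}
\max\{H(x(0)),\,H_r(x_r(0))\}+\tfrac14\|w\|_T^2\le\Hb .
\end{equation}
If $u\in L^2(0,\infty)$, a single budget serves for all $T$. Let $\Omega=\{H\le\Hb\}$.

\begin{lemma}\label{lem:energy}
If (\ref{budget}) holds, then $x(t)$ and $Vx_r(t)$ lie in $\Omega$ for $0\le t\le T$. Moreover $B_ru=R_r^{1/2}w_r$ for a function $w_r$, and each of
\[
\|w\|_T,\quad \|w_r\|_T,\quad \|R^{1/2}F(x)\|_T,\quad \|R_r^{1/2}\nabla H_r(x_r)\|_T
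\]
is at most $2\Hb^{1/2}$.
\end{lemma}

\begin{proof}
With $a=|R^{1/2}F(x)|$ we have $\frac{d}{dt}H(x)\le-a^2+a|w|\le\frac14|w|^2$, so $x(t)\in\Omega$. Integrating the first inequality gives $\|a\|_T^2\le H(x(0))+\|a\|_T\|w\|_T$. Hence
\[
\|a\|_T\le\tfrac12\|w\|_T+\big(H(x(0))+\tfrac14\|w\|_T^2\big)^{1/2}\le2\Hb^{1/2}.
\]
Take a polar decomposition $R^{1/2}W=OR_r^{1/2}$ with $O^TO=I$. Then $w_r=O^Tw$ satisfies $B_ru=R_r^{1/2}w_r$ and $|w_r|\le|w|$, and the same argument applies to (\ref{rom}).
\end{proof}

Our hypothesis on the Hamiltonian concerns only $\Omega$.

\smallskip
\noindent\textbf{(C)} The set $\Omega$ is convex, and there are $0<\mu\le L$ and $\Lambda\ge0$ such that
\begin{equation}\label{hess}
\mu I\le\nabla^2H(a)\le LI,\qquad \|\nabla^2H(a)-\nabla^2H(b)\|\le\Lambda|a-b|
\end{equation}
for all $a,b\in\Omega$.
\smallskip

Under (C) the set $\Omega$ is compact, so both trajectories exist on $[0,T]$. Since $V^TV=I$, the function $H_r$ satisfies (C) with the same constants.

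Fix $0<\sigma\le1$. We call a system of the form (\ref{fom}) \emph{resistive} if
\[
R>0\quad\mbox{and}\quad\|R^{-1/2}AR^{-1/2}\|\le1/\sigma .
\]
Every system with $R>0$ is resistive for some $\sigma$, and $\sigma=1$ is admissible when $J=0$. We call the system \emph{mechanical} if $x=(\xi,p)$ and
\[
H=\Phi(\xi)+\tfrac12|p|^2,\qquad
A=\begin{bmatrix}0&D\\-D^T&-\gamma I\end{bmatrix},\qquad
\frac{\gamma}{\sqrt{\gamma^2+4L\|D\|^2}}\ge\sigma,
\]
where $D$ has full row rank. We shall assume one of the following conditions.

\smallskip
\noindent\textbf{(D1)} The full system is resistive. The bases are arbitrary.

\noindent\textbf{(D2)} The full system is mechanical and the reduced system is resistive.

\noindent\textbf{(D3)} The full system is mechanical, $V=\mathsf{diag}(V_1,V_2)$, $W=\mathsf{diag}(W_1,V_2)$, and the reduced system is mechanical with $D_r=W_1^TDV_2$.
\smallskip

Under (D1) the reduced system is resistive too, because
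\[
R_r^{-1/2}A_rR_r^{-1/2}=O^TR^{-1/2}AR^{-1/2}O .
\]
In all three cases $A_r$ is invertible.

\subsection{The error equation}
As in \cite{CBG}, write $x-Vx_r=\rho+V\theta$, where $\rho=(I-P)x$ and $\theta=W^Tx-x_r$. For invertible $A_r$ define
\[
\kappa=\|P\|=\|W\|,\qquad Z=A_r^{-1}W^TA-V^T,\qquad\chi=\|Z\| .
\]
We have $\|I-P\|=\|P\|$; see \cite{Szyld}. Also $(I-P)V=0$, $(I-P^T)W=0$, and $ZW=0$. Therefore
\begin{equation}\label{proj}
\|\rho\|_T\le\kappa\Ex^{1/2},\qquad
\|(I-P^T)F(x)\|_T\le\kappa\EF^{1/2},\qquad
\|ZF(x)\|_T\le\chi\EF^{1/2}.
\end{equation}
Introduce the averaged Hessians
\[
G(t)=\int_0^1\nabla^2H\big(sx(t)+(1-s)Vx_r(t)\big)\,ds,\qquad S(t)=V^TG(t)V .
\]
Then $F(x)-F(Vx_r)=G(\rho+V\theta)$. Since $W^TA=A_r(V^T+Z)$, subtracting (\ref{rom}) from $W^T$ times (\ref{fom}) gives
\begin{equation}\label{erreq}
\dot\theta=A_r\big(S(t)\theta+d(t)\big),
\end{equation}
with $d=V^TG\rho+ZF(x)$. The output error is
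\begin{equation}\label{outeq}
y-y_r=B^T\big[(I-P^T)F(x)+P^T\big(F(x)-F(Vx_r)\big)\big].
\end{equation}

\subsection{A Lyapunov function from the polar decomposition}
Let $A_r$ be invertible. For a symmetric matrix $S>0$, take the polar decomposition
\[
N=-S^{1/2}A_rS^{1/2}=YU,\qquad Y=(NN^T)^{1/2},\quad U^TU=I,
\]
and define
\[
M(S)=S^{1/2}Y^{-1}S^{1/2},\qquad \zeta(S)=\lambda_{\min}\big(\tfrac12(U+U^T)\big).
\]
These definitions give
\begin{equation}\label{MA}
M(S)A_r=-S^{1/2}US^{-1/2}.
\end{equation}
The matrix $M(S)$ is the geometric mean of $S$ and $(A_rSA_r^T)^{-1}$, and part (a) below is an instance of the monotonicity of that mean \cite{Bhatia}. Locating the spectrum of $U$ through the numerical range of $N$, as in part (b), is also classical; compare \cite{HS}.

\begin{lemma}\label{lem:polar}
{\rm(a)} If $aS\le S'\le bS$ with $a>0$, then $M(S')\le\sqrt{b/a}\,M(S)$. Also $\|M(I)\|=\|A_r^{-1}\|$.

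{\rm(b)} If the reduced system is resistive, then $\zeta(S)\ge\sigma$ for all $S>0$.

{\rm(c)} If it is mechanical, then $\zeta(S)\ge\sigma$ for all $S=\mathsf{diag}(S_1,I)$ with $0<S_1\le LI$.
\end{lemma}

\begin{proof}
(a) Let $X=A_rSA_r^T$ and $M=M(S)$, and define $X'$ and $M'$ from $S'$ in the same way. By (\ref{MA}), $MXM=S$. Thus
\[
M'XM'\le a^{-1}M'X'M'=a^{-1}S'\le(b/a)MXM .
\]
Equivalently, $(X^{1/2}M'X^{1/2})^2\le(b/a)(X^{1/2}MX^{1/2})^2$, and the operator monotonicity of the square root gives the inequality. Finally, $M(I)=(A_rA_r^T)^{-1/2}$.

(b) Since $U$ is normal, $\zeta(S)$ is the least real part of its eigenvalues. Let $Uv=\lambda v$ with $0\ne v\in\C^r$, and put $z=S^{1/2}v$. Then $\lambda\,v^*Yv=-z^*A_rz$, and
\[
\mathrm{Re}(-z^*A_rz)=z^*R_rz\ge\sigma|z^*A_rz| .
\]
As $v^*Yv>0$ and $|\lambda|=1$, we obtain $\mathrm{Re}\,\lambda\ge\sigma$.

(c) The singular values $c$ of $S_1^{1/2}D_r$ satisfy $0<c^2\le L\|D_r\|^2$. Its singular value decomposition makes $N$ orthogonally similar to a direct sum of scalars $\gamma$, whose orthogonal factor is $1$, and of blocks
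\[
\begin{bmatrix}0&-c\\c&\gamma\end{bmatrix}
=\frac1{\varpi}\begin{bmatrix}2c^2&-c\gamma\\-c\gamma&2c^2+\gamma^2\end{bmatrix}
\cdot\frac1{\varpi}\begin{bmatrix}\gamma&-2c\\2c&\gamma\end{bmatrix},
\qquad\varpi=\sqrt{\gamma^2+4c^2}.
\]
The first factor is positive definite. The second is orthogonal, with symmetric part $(\gamma/\varpi)I\ge\sigma I$.
\end{proof}

\begin{lemma}\label{lem:frozen}
Let $S_0\ge\mu_0I>0$, $\zeta(S_0)\ge\sigma$, and $g>0$. On any interval where $\|S(t)-S_0\|\le\mu_0\sigma-g$, solutions of (\ref{erreq}) satisfy
\[
\frac{d}{dt}\,\theta^TM(S_0)\theta\le-g|\theta|^2+\frac1g|d|^2 .
\]
\end{lemma}

\begin{proof}
Put $\eta=S_0^{1/2}\theta$, and let $U$ be the orthogonal factor belonging to $S_0$. By (\ref{MA}), the derivative equals
\[
-2\eta^TU\big[\eta+S_0^{-1/2}(S-S_0)S_0^{-1/2}\eta+S_0^{-1/2}d\big].
\]
This is at most
\[
-\frac{2g}{\mu_0}|\eta|^2+\frac{2}{\sqrt{\mu_0}}|\eta||d|\le-\frac{g}{\mu_0}|\eta|^2+\frac1g|d|^2,
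\]
and $|\eta|^2\ge\mu_0|\theta|^2$.
\end{proof}

For a vector-valued path $z$ on $[0,T]$, define its quadratic variation by
\[
\Var(z)^2=\sup\sum_k|z(t_{k+1})-z(t_k)|^2,
\]
where the supremum is over all partitions. For matrix-valued paths we use the spectral norm. The next proof freezes coefficients, as in the theory of slowly varying systems \cite{Desoer}; criteria involving the total variation are given in \cite{GLLB}. Here the coefficient may vary arbitrarily fast.

\begin{lemma}\label{lem:stab}
Let $S(t)$ be continuous and symmetric, with $\mu I\le S(t)\le LI$, $\zeta(S(t))\ge\sigma$, and $\Var(S)<\infty$. Then solutions of (\ref{erreq}) satisfy
\[
\|\theta\|_T\le\frac{2}{\mu\sigma}\exp\left(\frac{1.1\,\Var(S)^2}{\mu^2\sigma}\right)
\Big(\|d\|_T^2+L\|A_r^{-1}\|\,|\theta(0)|^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $g=\mu\sigma/2$ and $t_0=0$. Let $t_{k+1}$ be the first time in $(t_k,T]$ at which $\|S(t)-S(t_k)\|=g$, if there is one. This produces times $t_1,\dots,t_m$ with $mg^2\le\Var(S)^2$.

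Put $M_k=M(S(t_k))$. Since
\[
(1-\sigma/2)S(t_k)\le S(t_{k+1})\le(1+\sigma/2)S(t_k),
\]
Lemma \ref{lem:polar}(a) gives $M_{k+1}\le qM_k$, where
\[
\log q=\mathrm{artanh}(\sigma/2)\le\sigma\,\mathrm{artanh}(1/2)\le0.55\,\sigma .
\]
Consider the function equal to $\theta(t)^TM_k\theta(t)+g\int_0^t|\theta|^2$ on the subinterval that starts at $t_k$. By Lemma \ref{lem:frozen}, its derivative is at most $|d|^2/g$ inside each subinterval. At each of $t_1,\dots,t_m$ it is multiplied by at most $q$. Hence
\[
g^2\|\theta\|_T^2\le q^m\big(\|d\|_T^2+g\|M_0\|\,|\theta(0)|^2\big).
\]
Lemma \ref{lem:polar}(a) gives $g\|M_0\|\le g\sqrt{L/\mu}\,\|A_r^{-1}\|\le L\|A_r^{-1}\|$. Finally, $\frac m2\log q\le1.1\,\Var(S)^2/(\mu^2\sigma)$.
\end{proof}

\subsection{Quadratic variation of trajectories}
It remains to bound $\Var(S)$ without knowing either trajectory. We use a nonlinear counterpart of the Lions--Magenes lemma \cite{LM}, which controls a path through a norm of its values and the dual norm of its derivative.

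\begin{lemma}\label{lem:var}
Let $\Psi$ be a $C^2$ function with $\nabla^2\Psi\ge\mu I$ on a convex set. Let $z$ be an absolutely continuous path in that set with $\dot z=\Gamma v$, where $\Gamma$ is a constant matrix and $v\in L^2(0,T)$. Then
\[
\Var(z)^2\le\frac8\mu\,\|\Gamma^T\nabla\Psi(z)\|_T\,\|v\|_T .
\]
\end{lemma}

\begin{proof}
Put $k=\Gamma^T\nabla\Psi(z)$. Given $[t_1,t_2]\subset[0,T]$, choose $\tau$ minimizing $|k|$ on $[t_1,t_2]$. For $j=1,2$, strong convexity gives
\begin{align*}
\frac\mu2|z(t_j)-z(\tau)|^2
&\le\Psi(z(t_j))-\Psi(z(\tau))-\nabla\Psi(z(\tau))^T\big(z(t_j)-z(\tau)\big)\\
&=\int_\tau^{t_j}\big(k(t)-k(\tau)\big)^Tv(t)\,dt
\le2\left|\int_\tau^{t_j}|k||v|\,dt\right| .
\end{align*}
Therefore $|z(t_2)-z(t_1)|^2\le\frac8\mu\int_{t_1}^{t_2}|k||v|\,dt$. Sum over a partition and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:traj}
Assume (\ref{budget}) and {\rm(C)}. If the full system is resistive, then $\Var(x)^2\le64\Hb/(\mu\sigma)$. If it is mechanical, then $\Var(\xi)^2\le64\Hb/(\mu\sigma)$. The corresponding statements hold for the reduced system.
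\end{lemma}

\begin{proof}
Lemma \ref{lem:energy} and (C) hold for both systems, so we treat only the full one.

In the resistive case, apply Lemma \ref{lem:var} with $\Psi=H$, $\Gamma=R^{1/2}$, and
\[
v=(R^{-1/2}AR^{-1/2})R^{1/2}F(x)+w .
\]
By Lemma \ref{lem:energy}, $\|R^{1/2}F(x)\|_T\le2\Hb^{1/2}$ and $\|v\|_T\le4\Hb^{1/2}/\sigma$. This proves the first claim.

In the mechanical case, put $k=D^T\nabla\Phi(\xi)$ and $\omega=\sqrt L\,\|D\|$. The equations are $\dot\xi=Dp$ and $\dot p=-k-\gamma p+\sqrt\gamma\,w_2$, where $w_2$ is the second block of $w$. Lemma \ref{lem:energy} gives $\gamma\|p\|_T^2\le4\Hb$. The set $\{\Phi\le\Hb\}$ is the slice $p=0$ of $\Omega$, so it is convex and $\mu I\le\nabla^2\Phi\le LI$ on it.

We first show that $|\nabla\Phi|^2\le2L\Phi$ on this set. If $\nabla\Phi(\xi)\ne0$, the ray $\xi-s\nabla\Phi(\xi)$ initially enters $\{\Phi<\Hb\}$. As long as it stays in $\{\Phi\le\Hb\}$ and $0<s\le1/L$, Taylor's theorem gives
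\[
\Phi(\xi-s\nabla\Phi(\xi))\le\Phi(\xi)-\tfrac s2|\nabla\Phi(\xi)|^2<\Hb .
\]
So the ray stays there up to $s=1/L$, and $\Phi\ge0$ gives the inequality. Consequently $|k^Tp|\le\omega\sqrt{2\Phi}\,|p|\le\omega\Hb$ along the trajectory.

Next,
\begin{align*}
\frac{d}{dt}\big(k^Tp+\gamma\Phi(\xi)\big)
&=p^TD^T\nabla^2\Phi(\xi)Dp-|k|^2+\sqrt\gamma\,k^Tw_2\\
&\le\omega^2|p|^2-\tfrac12|k|^2+\tfrac\gamma2|w|^2 .
\end{align*}
Integrating, and using $2\omega\le\gamma+\omega^2/\gamma$, we obtain
\[
\tfrac12\|k\|_T^2\le\Big(\frac{4\omega^2}{\gamma}+2\gamma+2\omega+\gamma\Big)\Hb
\le\frac{4\gamma^2+5\omega^2}{\gamma}\,\Hb\le\frac{4\gamma\Hb}{\sigma^2}.
\]
Hence $\|k\|_T\|p\|_T\le2\sqrt8\,\Hb/\sigma\le8\Hb/\sigma$. Lemma \ref{lem:var} with $\Psi=\Phi$, $\Gamma=D$, and $v=p$ completes the proof.
\end{proof}

\subsection{An \emph{a priori} error bound independent of the horizon}

\begin{theorem}\label{thm:main}
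Let $\Ran(B)\subset\Ran(R)$ and $0<T\le\infty$, and let $\Hb$ be an energy budget on $[0,T]$. Assume {\rm(C)} and one of {\rm(D1)--(D3)}. Then, with $K$ given by (\ref{K}),
\begin{align}
\|x-Vx_r\|_T&\le\kappa(1+KL)\,\Ex^{1/2}+K\chi\,\EF^{1/2}+K\big(L\|A_r^{-1}\|\big)^{1/2}|\theta_0|,\label{state}\\
\|y-y_r\|_T&\le\kappa\|B\|\big(\EF^{1/2}+L\|x-Vx_r\|_T\big).\label{output}
\end{align}
\end{theorem}

\begin{proof}
By monotone convergence we may assume $T<\infty$. Both $x$ and $Vx_r$ stay in the convex set $\Omega$, so $G(t)$ and $S(t)$ lie between $\mu I$ and $LI$. Under (D3), $S(t)$ has the form $\mathsf{diag}(S_1(t),I)$. Lemma \ref{lem:polar} therefore gives $\zeta(S(t))\ge\sigma$ in all three cases.

By (\ref{hess}),
\[
\|S(t)-S(t')\|\le\tfrac\Lambda2\big(|x(t)-x(t')|+|x_r(t)-x_r(t')|\big).
\]
Under (D2) and (D3) the Hessian depends only on $\xi$, so $x$ may be replaced by $\xi$ on the right. Under (D3), $x_r=(\xi_r,p_r)$ may also be replaced by $\xi_r$. In each case, Minkowski's inequality and Lemma \ref{lem:traj} yield
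\[
\Var(S)^2\le\frac{64\Lambda^2\Hb}{\mu\sigma}.
\]
Since $1.1\cdot64<71$, Lemma \ref{lem:stab} gives
\begin{equation}\label{theta}
\|\theta\|_T\le K\Big(\|d\|_T+\big(L\|A_r^{-1}\|\big)^{1/2}|\theta_0|\Big).
\end{equation}
By (\ref{proj}), $\|d\|_T\le L\kappa\Ex^{1/2}+\chi\EF^{1/2}$ and $\|x-Vx_r\|_T\le\kappa\Ex^{1/2}+\|\theta\|_T$. This proves (\ref{state}). The bound (\ref{output}) follows from (\ref{outeq}) and (\ref{proj}).
\end{proof}

Under (D1), $K$ is the same for all bases. If $x_r(0)=W^Tx(0)$, the bases enter the constants only linearly, through $\kappa$ and $\chi$.

The number $\chi$ does not change when $A$ is rescaled, but it can be large for ill-conditioned $A$, and such a factor cannot be avoided. Take $H=\frac12|x|^2$, $R>0$, $B=I$, $W=V$, and the input that holds $x$ at a constant value orthogonal to $\Ran(V)$. Then (\ref{erreq}) gives $\theta(t)\to-Zx$. For the worst such $x$, the ratio $\|x-Vx_r\|_T^2/\Ex$ tends to $1+\chi^2$. On the other hand, $\chi=0$ when $\Ran(W)=A^{-T}\Ran(V)$. This is the test space in the linear-subspace version of the method of Glas and Mu \cite{GM}, and for it $\EF$ drops out of (\ref{state}).

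For persistent inputs the budget grows with $T$. If the nonlinearity is weak relative to the damping, no budget is needed. The next statement concerns the contractive regime. Its hypothesis is a condition of circle-criterion type \cite{Zames}, and we do not claim it as a new contraction test; compare \cite{YY,BOP,abs}.

\begin{proposition}\label{prop:contr}
Let $A_r$ be invertible, and suppose that $x$ and $Vx_r$ stay in a convex set on which $0<\mu I\le\nabla^2H\le LI$. If $\zeta(I)\ge\sigma>(L-\mu)/(L+\mu)$, then (\ref{state}) and (\ref{output}) hold, for any $B$ and any input, with
\[
K=\frac{2}{(L+\mu)\sigma-(L-\mu)} .
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:frozen} on all of $[0,T]$, with $\mu_0=(L+\mu)/2$, $S_0=\mu_0I$, and $g=1/K$. We have $\zeta(S_0)=\zeta(I)$, $M(S_0)=M(I)$, and $g\le L$, so integration gives (\ref{theta}). The rest of the preceding proof is unchanged.
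\end{proof}

\subsection{Illustrative examples}
After a linear change of coordinates, both examples of \cite{CBG} have a Hamiltonian of the form
\[
H=\sum_k\Big(E_0\,\psi\big(\xi_k/\sqrt{E_0}\big)+\tfrac12p_k^2\Big),\qquad\psi(s)=e^s-1-s,\quad E_0>0 .
\]
Its gradient is not globally Lipschitz, so (\ref{old}) applies only after localization. Since $\psi(s)\ge-1-s$ and $\psi(s)\ge\frac12e^s-1$, condition (C) holds for every $\Hb$, with
\[
\mu=e^{-1-\Hb/E_0},\qquad L=2(1+\Hb/E_0),\qquad\Lambda=L/\sqrt{E_0}.
\]

\subsubsection{Ladder network}
Here $\xi$ and $p$ are scaled charges and fluxes. Before scaling, $R=\mathsf{diag}(G_0I,R_0I)>0$ and the off-diagonal blocks of $J$ have norm at most $2$. The resistive condition is invariant under changes of coordinates, so (D1) holds with
\[
\sigma=\big(1+4/(G_0R_0)\big)^{-1/2}.
\]
For a given budget, one constant $K$ thus serves for all numbers of stages, all bases, and all horizons.

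\subsubsection{Toda lattice}
Let $\xi=Dq$ be the vector of spring deformations, where $D$ is upper bidiagonal with entries $1$ and $-1$. Then $E_0=1$ and $\|D\|\le2$. With the uniform damping used in \cite{CBG}, the system is mechanical, and $\Ran(B)\subset\Ran(R)$ because the input is a force.

For unstructured bases, (D2) holds with some $\sigma>0$ whenever the momentum block of $W$ has full column rank. For block bases as in (D3), with $D_r$ of full row rank, we have $\|D_r\|\le2\kappa$ and may take
\[
\sigma=\gamma\big(\gamma^2+16L\kappa^2\big)^{-1/2}.
\]
For fixed $\kappa$ and $\Hb$, the constant $K$ is then independent of the length of the lattice, although the slowest linearized decay rate tends to zero as the lattice grows.

\subsection{An \emph{a priori} error bound for DEIM reduction}
The discrete empirical interpolation (\textsc{deim}) schemes of \cite{CBG,PV} replace $H_r$ by a cheaper function $\widehat H_r$. Let $\hat x_r$ and $\hat y_r$ be the state and output of (\ref{rom}) after this replacement, with $\hat x_r(0)=x_r(0)$. Theorem 3.4 of \cite{CBG} bounds the additional error pointwise, again with a Gronwall factor. We give a horizon-independent bound in $L^2$. Interpolation need not preserve convexity, so convexity of $\widehat H_r$ is a hypothesis.

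\begin{corollary}
Assume $\Ran(B)\subset\Ran(R)$ and {\rm(C)}, and let the reduced system be resistive. Let $\widehat H_r\ge0$ be $C^2$, and let (\ref{budget}) hold both for $H_r$ and for $\widehat H_r$. Suppose that $\widehat H_r$ satisfies (\ref{hess}) on a convex set containing $\{H_r\le\Hb\}\cup\{\widehat H_r\le\Hb\}$. Then, with $d=\nabla H_r(x_r)-\nabla\widehat H_r(x_r)$ and $K$ given by (\ref{K}),
\[
\|x_r-\hat x_r\|_T\le K\|d\|_T,\qquad\|y_r-\hat y_r\|_T\le\|B_r\|(1+KL)\|d\|_T .
\]
\end{corollary}

\begin{proof}
The difference $\theta=x_r-\hat x_r$ solves (\ref{erreq}) with $\theta(0)=0$, where $S$ is now the average of $\nabla^2\widehat H_r$ between $\hat x_r$ and $x_r$. Lemma \ref{lem:energy} and the resistive case of Lemma \ref{lem:traj} apply to both trajectories, so $\Var(S)^2\le64\Lambda^2\Hb/(\mu\sigma)$. Lemmas \ref{lem:polar}(b) and \ref{lem:stab} give the first bound. The second follows from $y_r-\hat y_r=B_r^T(S\theta+d)$.
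\end{proof}

\section{Sharpness of the Error Bounds}\label{sec:sharp}

We construct lower bounds from a rotating Hessian, a device familiar from the example of Markus and Yamabe \cite{MY}. We normalize $\mu=1$; replacing $(H,A)$ by $(H/\mu,\mu A)$ changes neither the trajectories nor the exponent in (\ref{K}).

\subsection{A family of rotating trajectories}
Identify $\R^4$ with $\C^2$. Let $b>0$ and $\phi=\arccos\sigma$. Let $h(0)=h'(0)=0$, with $h''$ continuous and taking values in $[1,L]$. Set
\[
H=h(|x_1|)+\tfrac12|x_2|^2,\quad
A=-e^{i\phi}\begin{bmatrix}1&b\\b&1+b^2\end{bmatrix},\quad
B=I,\quad V=W=\begin{bmatrix}1\\0\end{bmatrix}.
\]
At $|x_1|=s$, the Hessian of $h(|x_1|)$ has radial eigenvalue $h''(s)$ and tangential eigenvalue $h'(s)/s$. Hence $I\le\nabla^2H\le LI$. Since $R^{-1/2}AR^{-1/2}=-e^{i\phi}I/\sigma$, condition (D1) holds. Moreover $\kappa=1$, $Z=[\,0\ \ b\,]$, and $\chi=b$.

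Fix $s>0$. Define $c$ and $\nu$ by $c+\nu=h''(s)$ and $c-\nu=h'(s)/s$, and put
\[
\omega=-c\sin\phi,\qquad\beta=(\phi+\pi)/2,\qquad\lambda=\nu-c\sigma .
\]
The periodic input $u=\dot x-AF(x)$ produces the trajectory
\[
x_1(t)=se^{i\omega t},\qquad x_2(t)=-\epsilon\,e^{i(\omega t+\beta-\phi)}.
\]
We take $x_r(0)=s$. Then $\theta_0=0$ and $\Ex=\EF=\epsilon^2T$.

\begin{lemma}\label{lem:rot}
In this family, $\|y-y_r\|_T\ge\|x-Vx_r\|_T$, and
\[
\lim_{\epsilon\to0}\frac{\|x-Vx_r\|_T^2}{\epsilon^2T}=1+\frac{b^2}{T}\int_0^T\varrho(t)^2dt,
\qquad\varrho(t)=\int_0^te^{\lambda\tau}d\tau .
\]
\end{lemma}

\begin{proof}
Here $y-y_r=F(x)-F(Vx_r)$, so the first claim follows from $\nabla^2H\ge I$. The state error is $(\theta,x_2)$, where
\[
\dot\theta=-e^{i\phi}\big[\nabla H_r(x_1)-\nabla H_r(x_1-\theta)+bx_2\big].
\]
By differentiable dependence on parameters, $\theta/\epsilon$ converges uniformly on $[0,T]$ to the solution of
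\[
\dot\vartheta=-e^{i\phi}\big(c\vartheta+\nu e^{2i\omega t}\bar\vartheta\big)+be^{i(\omega t+\beta)},\qquad\vartheta(0)=0 .
\]
Substitute $\vartheta=b\varrho\,e^{i(\omega t+\beta)}$ with $\varrho$ real. Since $e^{i(\phi-2\beta)}=-1$ and $\omega=-c\sin\phi$, the equation reduces to $\dot\varrho=\lambda\varrho+1$.
\end{proof}

\subsection{Lower bounds}

\begin{theorem}\label{thm:sharp}
Let $0<\sigma\le1/16$ and $\Lambda,\Hb>0$, and suppose that $\Xi=\Lambda^2\Hb/\sigma^2\ge2\cdot10^4$. There are a system and bases with $n=4$, $r=2$, $\kappa=1$, and $\chi\le1$ that satisfy {\rm(D1)} and {\rm(C)} with $\mu=1$ and $L=2$, and there are a horizon $T$ and data with budget $\Hb$ and $\theta_0=0$, such that
\[
\|y-y_r\|_T\ge\|x-Vx_r\|_T\ge e^{\Xi/4000}\big(\Ex^{1/2}+\EF^{1/2}\big)>0 .
\]
\end{theorem}

\begin{proof}
Take $b=\sigma$ and $h''(\tau)=1+\min\{\Lambda\tau,1\}$. We first check the Lipschitz condition. At radius $\tau\notin\{0,1/\Lambda\}$, use radial and tangential coordinates. The derivative of the Hessian of $h(|x_1|)$ in a unit direction $(v_1,v_2)$ is
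\[
\begin{bmatrix}h'''v_1&av_2\\av_2&av_1\end{bmatrix},\qquad a=\frac{h''-h'/\tau}{\tau}.
\]
If $\Lambda\tau<1$, then $h'''=\Lambda$ and $a=\Lambda/2$, and the norm is
\[
\tfrac\Lambda4\Big(3|v_1|+\sqrt{4-3v_1^2}\Big)\le\Lambda .
\]
If $\Lambda\tau>1$, then $h'''=0$ and $a=1/(2\Lambda\tau^2)$, and the norm is at most $\sqrt2\,a\le\Lambda$. The Hessian is continuous, so (C) holds.

Choose $s=16\sigma/\Lambda$. Then $c=1+12\sigma\le7/4$, $\nu=4\sigma$, and $\lambda\ge2\sigma$. For $\epsilon=0$ the input satisfies
\[
u_1=(c\sigma-\nu e^{i\phi})x_1,\qquad u_2-bu_1=-ib\omega x_1 .
\]
Therefore
\[
|w|^2=\frac{|u_1|^2+|u_2-bu_1|^2}{\sigma}\le\frac{23^2+7^2}{16}\,\sigma s^2<40\sigma s^2 .
\]
Also $h(s)<s^2$. Define $T$ by $\sigma T=\Xi/2560-1/10$, so that $s^2(1+10\sigma T)=\Hb$. Then (\ref{budget}) holds strictly at $\epsilon=0$, and hence for all small $\epsilon$.

On $[T/2,T]$ we have $\varrho\ge(e^{\sigma T}-1)/(2\sigma)$. By Lemma \ref{lem:rot},
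\[
\lim_{\epsilon\to0}\frac{\|x-Vx_r\|_T}{\Ex^{1/2}+\EF^{1/2}}\ge\frac{e^{\sigma T}-1}{2\sqrt8}.
\]
For $\Xi\ge2\cdot10^4$ the right side exceeds $e^{\Xi/4000}$, so any sufficiently small $\epsilon>0$ will do.
\end{proof}

In this example the reduced variational equation has the growing solution $e^{\lambda t}e^{i(\omega t+\beta)}$. The reduced system is therefore not contractive in any norm, and the constant $\alpha$ of \cite{CBG} is at least $\lambda>0$ for every weight $Q$. The constants in (\ref{old}) thus grow exponentially in $T$ even for compactly supported inputs, while those of Theorem \ref{thm:main} remain fixed.

The same family shows that a restriction on the input is necessary beyond the threshold of Proposition \ref{prop:contr}.

\begin{proposition}
Let $\mu=1<L$. If $\sigma<(L-1)/(L+1)$, there is a system satisfying {\rm(D1)} and $I\le\nabla^2H\le LI$ for which the supremum of $\|x-Vx_r\|_T^2/(\Ex+\EF)$ over a uniformly bounded family of periodic inputs, with $\theta_0=0$, grows exponentially in $T$. If $\sigma>(L-1)/(L+1)$, the constant $K$ of Proposition \ref{prop:contr} cannot be decreased.
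\end{proposition}

\begin{proof}
Take $s=1$. Let $h''$ equal $1$ on $[0,1-\delta]$ and $L$ on $[1,\infty)$, and be linear in between. As $\delta\to0$,
\[
\lambda\to\tfrac12\big((L-1)-(L+1)\sigma\big).
\]
In the first case $\lambda>0$ for small $\delta$, and Lemma \ref{lem:rot} gives exponential growth. In the second case $\lambda<0$. If (\ref{state}) holds with a constant $K$, letting $\epsilon\to0$ and then $T\to\infty$ gives $b/|\lambda|\le1+KL+Kb$. Now let $b\to\infty$ and then $\delta\to0$.
\end{proof}

\section{An \emph{a priori} Error Bound without Convexity}\label{sec:general}

We now drop (C) and (D1)--(D3). The constant is no longer explicit, but its existence can be characterized. The proof combines Lemma \ref{lem:energy} with standard Lyapunov arguments \cite{Khalil}.

\begin{theorem}\label{thm:iff}
Let $H$ be $C^2$ with bounded sublevel sets and $H\ge H(0)=0$. Let $\Ran(B)\subset\Ran(R)$, and fix $V$ and $W$. The following are equivalent.

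{\rm(i)} For every $\Hb>0$ there is a constant $C$ such that
\[
\|x-Vx_r\|_T+\|y-y_r\|_T\le C\big(\Ex^{1/2}+\EF^{1/2}+|\theta_0|\big)
\]
for all $T$ and all inputs and initial states satisfying (\ref{budget}).

{\rm(ii)} Every solution of $\dot z=A_r\nabla H_r(z)$ tends to $0$, and $A_r\nabla^2H_r(0)$ is Hurwitz.
\end{theorem}

\begin{proof}
Write $f=A_r\nabla H_r$. Since $0$ minimizes $H$, we have $F(0)=0$ and $f(0)=0$.

Assume (i), and take $u=0$ and $x=0$. Every solution of $\dot z=f(z)$ with $H_r(z(0))\le\Hb$ then satisfies
\[
\int_0^\infty|z|^2dt\le C^2|z(0)|^2 .
\]
As $z$ and $\dot z$ are bounded, $z(t)\to0$, and $\Hb$ was arbitrary. Now fix $\Hb$, take $z(0)=\epsilon a$, divide by $\epsilon^2$, and let $\epsilon\to0$ on finite intervals. This gives $\int_0^\infty|e^{tf'(0)}a|^2dt\le C^2|a|^2$ for all $a$, so $f'(0)$ is Hurwitz.

Assume (ii), and fix $\Hb$. Below, $C$ denotes constants that depend only on the system, the bases, and $\Hb$. Put $z=W^Tx$ and $\delta=\Ex^{1/2}+\EF^{1/2}$. By Lemma \ref{lem:energy}, $x$ stays in a fixed bounded set, $z$ and $x_r$ stay in a fixed closed ball $\mathcal B$ about $0$, and $\|B_ru\|_T\le C$. We have
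\[
\dot z=f(z)+B_ru+\eta,\qquad
\eta=W^TA\big[(I-P^T)F(x)+P^T\big(F(x)-F(Px)\big)\big].
\]
Since $F$ is Lipschitz on bounded sets, the first two bounds in (\ref{proj}) give $\|\eta\|_T\le C\delta$.

Unforced solutions that start in $\mathcal B$ stay in a bounded set. By (ii) and compactness, they enter any given neighborhood of $0$ within a uniform time, and near $0$ they decay exponentially. Hence there is a time $\tau$ at which the unforced flow satisfies $|\varphi_\tau(a)|\le|a|/2$ for all $a\in\mathcal B$.

Let $a(t)$ be any solution of $\dot a=f(a)+v$ that stays in $\mathcal B$. On $I_k=[k\tau,(k+1)\tau]$, comparison with the unforced flow by Gronwall's inequality gives
\[
|a((k+1)\tau)|\le\tfrac12|a(k\tau)|+C\|v\|_{L^2(I_k)},\qquad
\sup_{I_k}|a|\le C\big(|a(k\tau)|+\|v\|_{L^2(I_k)}\big).
\]
The second bound also holds on a final, shorter interval. Taking $\ell^2$ norms in $k$ yields $\|a\|_T\le C(|a(0)|+\|v\|_T)$. In particular,
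\begin{equation}\label{L2}
\|x_r\|_T\le C,\qquad\|z\|_T\le C(1+\delta).
\end{equation}
If $\delta\ge1$, this already gives $\|\theta\|_T\le C\delta$.

Suppose that $\delta<1$. Write $\dot\theta=(f'(0)+\Delta(t))\theta+\eta$, where
\[
\Delta=\int_0^1f'(x_r+s\theta)\,ds-f'(0),\qquad\|\Delta\|\le C .
\]
Let $X>0$ solve $Xf'(0)+f'(0)^TX=-3I$. Choose $\epsilon>0$ such that $2\|X\|\|\Delta\|\le1$ whenever $|z|,|x_r|\le\epsilon$. By (\ref{L2}), the set $\mathcal N$ of remaining times has measure at most $C$. Then
\[
\frac{d}{dt}\Big(\theta^TX\theta+\int_0^t|\theta|^2\Big)\le C\,\mathbf 1_{\mathcal N}\,\theta^TX\theta+C|\eta|^2,
\]
and Gronwall's inequality gives $\|\theta\|_T\le C(\delta+|\theta_0|)$. In both cases, (i) follows from $x-Vx_r=\rho+V\theta$, (\ref{outeq}), and the first two bounds in (\ref{proj}).
\end{proof}

If $R_r>0$ and $\nabla^2H_r(0)>0$, the Hurwitz condition holds automatically. By LaSalle's principle, (ii) then says that $0$ is the only critical point of $H_r$.

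\section{Conclusions}
For inputs acting in the range of $R$, and under (C) and one of (D1)--(D3), we have bounded the state and output errors of the reduced \textsc{nlph} model of \cite{CBG} with constants in which an energy budget takes the place of the time horizon. The result applies to noncontractive systems and to large data. Its exponent has the optimal order for light damping and large energy. For coercive Hamiltonians minimized at the origin, horizon-independent constants exist at every energy level exactly when the unforced reduced model has the stability property of Theorem \ref{thm:iff}(ii). We have not optimized the numerical factor in the exponent, and on short intervals the constants of \cite{CBG} may be smaller than ours. State-dependent $J$ and $R$ are not covered.

\end{document}
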